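# Sparse Parameter Averaging Is Not Equivalent to FedAvg under Private Preconditioners

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-bandwidth training can average a whole model every $H$ steps (FedAvg) or a fraction $1/H$ of it at every step (SPARTA). The two are known to satisfy the same convergence bound for SGD. We show that they separate when each worker has its own fixed diagonal preconditioner, even with exact gradients of one shared strongly convex quadratic. FedAvg then converges at step size $1/L$ for every mismatch between the preconditioners. At that step size, cyclic SPARTA tolerates a worst-case relative mismatch of only $\Theta(1/\sqrt{\log H})$. For a large constant mismatch and high dimension, exponential amplification occurs under every evenly spread schedule that sends each parameter once per round, and in mean square under Bernoulli sampling. With constant steps, large condition number and high accuracy, this costs a factor of order $H$ in communication. The amplification also occurs for Adam itself as $H\to\infty$, when the workers' noise variances differ.

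## 1. Introduction

Training over slow links requires workers to communicate far less than they compute. Federated Averaging (FedAvg) does this by synchronizing rarely. SPARTA (Anonymous) spends the same budget continuously, averaging a proportion $p=1/H$ of the parameters after each step. Its authors prove the same convergence bound for both methods and conclude that the timing of communication does not affect the rate.

Their theorem concerns SGD, while their algorithm runs AdamW and never shares optimizer state. Each worker therefore has its own coordinate-wise learning rates. In this work, we ask how far the equivalence extends to that setting.

The obstacle is geometric. Averaging whole models cannot increase the mean of a convex loss, however the models were trained. Averaging a few coordinates can increase it. Sparse averaging is instead a Euclidean projection, and workers with different preconditioners contract in different norms.

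In Section 3, we model the private learning rates by fixed diagonal preconditioners. In Section 4, we find how much mismatch cyclic SPARTA tolerates on quadratics. For small relative mismatch $\varepsilon$, the worst-case critical step size, capped at $1/L$, is
$$\frac1L\min\Big\{1,\ \frac{e^{\Theta(1/\varepsilon^2)}}{H}\Big\}.$$
We then show that, for a large constant mismatch and high dimension, changing the order of the parameters between rounds does not help. This gives a tight constant-step round complexity for ill-conditioned problems. Finally, we transfer the example to Adam with unequal noise variances and large $H$. The theorems are proved in Appendix A.

## 2. Background

The analysis of SPARTA follows the drift argument of Stich (2019). Lee et al. (2022) analyze cyclic partial averaging for SGD with steps of order $1/(LH)$. Ajanthan et al. (2026) prove consensus for sparse averaging with a learning rate proportional to $p$, and leave the tightness of this restriction open. Maziane et al. (2026) treat delayed sparse averaging. These are upper bounds for SGD. We show that a restriction of this order is necessary once preconditioners are private.

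Private adaptivity is already known to harm *full* averaging when the objectives differ. Chen et al. (2021) give a divergent example for local AMSGrad, and Wang et al. (2021) compute the bias caused by fixed private preconditioners. These are the closest negative results we know. Both rely on different local objectives. Our workers share one objective, so FedAvg converges to its minimizer and the failure is specific to sparse averaging.

We borrow several ideas. The stability proof is a passivity argument from control theory. Its logarithm is analogous to the one in Oswald's (1994) worst-case example for successive over-relaxation. Our second construction is a chain, as in oracle lower bounds (Nesterov, 2004), although ours amplifies the signal it carries. The view of noise-dominated Adam as preconditioned descent appears in Malladi et al. (2022).

## 3. SPARTA with Private Preconditioners

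### 3.1. The Algorithm

All $K$ workers start at the same $\theta^{(0)}\in\mathbb R^D$. At step $t\ge1$, worker $k$ performs
$$\theta_k\leftarrow\theta_k-\eta_tP_k\nabla f(\theta_k),$$
where $P_k$ is a positive diagonal matrix. Each coordinate in a mask $M_t$ is then replaced by its mean over the workers. The output is the mean model $\bar\theta^{(t)}$, with error $F_t=f(\bar\theta^{(t)})-f^\star$.

An *instance* consists of an initial point, a $C^2$ function $f$, and preconditioners satisfying
$$\mu P_k^{-1}\preceq\nabla^2f\preceq LP_k^{-1}\quad\text{for every }k,\tag{1}$$
with $\mu>0$. Write $\kappa=L/\mu$ and $|x|_k^2=x^\top P_k^{-1}x$. The *mismatch* is at most $\varepsilon$ if
$$(1-\varepsilon)\bar P\preceq P_k\preceq(1+\varepsilon)\bar P\quad\text{for every }k,\qquad \bar P=\operatorname{avg}_kP_k.$$
Our lower bounds use two workers. Those with fixed preconditioners extend to every even $K$ by duplication.

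**Schedules.** A *round* consists of steps $jH+1,\dots,(j+1)H$, and $H$ divides $D$.

- In a *sweep schedule*, the masks of each round partition the coordinates into $H$ equal blocks. The partition may change arbitrarily between rounds.
- A sweep schedule is *cyclic* if $M_{t+H}=M_t$. Shuffling once, as in SPARTA's convergence proof, gives a cyclic schedule.
- *Bernoulli sampling* selects each coordinate at each step independently with probability $1/H$.

### 3.2. Two Safe Ways to Average

**Proposition 3.1.** *Fix an instance and a constant step $\eta\le1/L$.*

*(a) FedAvg satisfies $F_t\le(1-\eta\mu)^tF_0$.*

*(b) If SPARTA instead averages coordinate $i$ with weights proportional to $1/(P_k)_{ii}$, then $F_t\le\kappa(1-\eta\mu)^{2t}F_0$ for every sequence of masks.*

*Proof.* A local step is gradient descent in the norm $|\cdot|_k$. By (1), it multiplies both $f(\theta_k)-f^\star$ and $|\theta_k-\theta^\star|_k$ by at most $1-\eta\mu$. Jensen's inequality gives (a).

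Weighted averaging is an orthogonal projection for $\sum_k|\cdot|_k^2$ and fixes $(\theta^\star,\dots,\theta^\star)$. Hence $\sum_k|\theta_k-\theta^\star|_k^2$ contracts by $(1-\eta\mu)^2$ per step. Jensen's inequality and (1) give (b). □

The weights in (b) resemble the correction of Wang et al. (2021) and Fisher merging (Matena and Raffel, 2022). From now on, SPARTA uses its original uniform weights.

## 4. Results

### 4.1. The Critical Mismatch

**Theorem 4.1.** *There is an absolute constant $c>0$ such that the following holds for every cyclic schedule, every $0<\varepsilon<1$, and every constant step $0<\eta\le1/L$.*

*(a) If $\eta LH\le c\,e^{c/\varepsilon^2}$, then $\bar\theta^{(t)}$ converges linearly to $\theta^\star$ on every quadratic instance with mismatch at most $\varepsilon$, for every $K$.*

*(b) If $\eta LH\ge13\,e^{28/\varepsilon^2}$ and $D\ge2H$, then for some $\mu>0$ there is a two-worker quadratic instance with mismatch $\varepsilon$ on which*
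$$\limsup_{t\to\infty}\|\bar\theta^{(t)}-\theta^\star\|^{1/t}>1.$$

At $\eta=1/L$, the critical mismatch is therefore $\Theta(1/\sqrt{\log H})$. Any fixed mismatch can cause divergence once communication is sparse enough. The two workers' deviations cancel to first order, but an effect of order $\varepsilon^2$ accumulates over $\log(\eta LH)$ time scales.

### 4.2. Arbitrary Sweeps and Bernoulli Sampling

The example for Theorem 4.1 uses periodicity. With a larger mismatch, periodicity is unnecessary. Consider deterministic steps satisfying
$$\frac{26N^2}{LH}\le\eta_t\le\min\Big\{\frac1L,\ \frac1{40N^2\mu H}\Big\}.\tag{2}$$

**Theorem 4.2.** *Let $n\ge1$ and $D\ge12nH$. In each case below there is a two-worker quadratic instance with $\theta^\star=0$, $\|\theta^{(0)}\|=1$ and preconditioner entries in $\{1,N^{-2}\}$, on which the stated bound holds for all steps satisfying (2).*

*(a) For any given sweep schedule and $N=16$: $\ \|\bar\theta^{(nH)}\|\ge(3/2)^{4n}>5^n$.*

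*(b) For Bernoulli sampling and $N=128$: $\ \mathbb E\|\bar\theta^{(nH)}\|^2\ge3^n/64$. Here the instance is fixed before the masks are drawn.*

### 4.3. Communication Complexity

The lower end of (2) is optimal up to a constant, even beyond quadratics.

**Theorem 4.3.** *For every instance, under any sweep schedule or Bernoulli sampling, a constant step $\eta\le1/(22LH)$ gives $\mathbb EF_t\le(1-\eta\mu)^tF_0$.*

**Corollary 4.4.** *Let $\kappa\ge40\cdot128^2H$ and $0<\varrho\le1/\kappa$. Run SPARTA with sweep schedules or Bernoulli sampling, and with the best constant step $\eta\le1/L$. The number of rounds needed to guarantee $\mathbb EF\le\varrho F_0$ on all instances, in all dimensions, is*
$$\Theta\big(\kappa\log(1/\varrho)\big).$$
*FedAvg needs at most $\lceil(\kappa/H)\log(1/\varrho)\rceil$ rounds.*

In this worst case, $H$ local steps give SPARTA only the progress of about one full-size gradient step.

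### 4.4. Adam

**Theorem 4.5.** *Fix $n\ge1$ and Adam parameters $\epsilon_0>0$ and $\beta_1,\beta_2\in[0,1)$, not both zero. Use private optimizer states and no weight decay. For each large $H$, take any sweep schedule with $D\ge12nH$.*

*There are a shared quadratic with absolutely bounded condition number and $\theta^\star=0$, a unit initial point, a constant learning rate, and bounded unbiased gradient noise with different variances on the two workers, such that with probability tending to one as $H\to\infty$,*
$$\text{SPARTA has }\ \|\bar\theta^{(nH)}\|\ge5^n,\qquad\text{FedAvg has }\ F_{nH}\le e^{-n/11000}F_0.$$

## 5. Conclusion

The equivalence between SPARTA and FedAvg does not extend to private preconditioners. We found the order of the critical mismatch for cyclic schedules on quadratics, and the worst-case round complexity for constant steps on ill-conditioned problems. With fixed preconditioners, weighting the sparse average removes the instability.

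Our examples are worst cases with large constants, and they do not contradict SPARTA's experiments. Three questions remain open: (1) the round complexity with arbitrary step-size schedules, (2) the critical mismatch for Bernoulli sampling, and (3) the behavior of Adam on identically distributed shards.

## References

Ajanthan, T., et al. AsyncMesh: Fully asynchronous optimization for data and pipeline parallelism. arXiv:2601.22442, 2026.

Anonymous. SPARTA: Sparse parameter averaging for reduced-bandwidth training. ICML submission.

Chen, X., Li, X., and Li, P. Toward communication efficient adaptive gradient method. arXiv:2109.05109, 2021.

Lee, S., Sahu, A. K., He, C., and Avestimehr, S. Partial model averaging in federated learning: Performance guarantees and benefits. arXiv:2201.03789, 2022.

Malladi, S., Lyu, K., Panigrahi, A., and Arora, S. On the SDEs and scaling rules for adaptive gradient algorithms. NeurIPS, 2022.

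Matena, M. and Raffel, C. Merging models with Fisher-weighted averaging. NeurIPS, 2022.

Maziane, Y., Mahran, A., Maranjyan, A., and Richtárik, P. LOSCAR-SGD: Local SGD with communication-computation overlap and delay-corrected sparse model averaging. arXiv:2605.20866, 2026.

Nesterov, Y. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

Oswald, P. On the convergence rate of SOR: A worst case estimate. *Computing*, 52:245–255, 1994.

Stich, S. U. Local SGD converges fast and communicates little. ICLR, 2019.

Wang, J., et al. Local adaptivity in federated learning: Convergence and consistency. arXiv:2106.02305, 2021.

## A. Theoretical Analysis

Auxiliary notation is local to each subsection. The symbol $\lesssim$ hides absolute constants.

### A.1. Divergence at Small Mismatch

Choose two coordinates from each block. Index by $j\in\mathbb Z_H$ the pair averaged at steps $t\equiv j\pmod H$, and let $\iota_j:\mathbb R^2\to\mathbb R^{2H}$ be its inclusion. All other coordinates are uncoupled, have preconditioner $1$ and curvature $\nu$, and stay at zero. Put
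$$E=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad R=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad q=\frac1{\sqrt2}\binom1{\mathrm i},\quad a=\binom{\cos(\pi/8)}{\sin(\pi/8)},\quad v=Ra.$$
On each pair, let $P_1=I+\varepsilon E$ and $P_2=I-\varepsilon E$.

Let $\omega=e^{2\pi\mathrm i/H}$ and $f(\theta)=\frac12\theta^\top A\theta$. The block-circulant matrix $A$ sends $(\omega^{mj}y)_j$ to $(\omega^{mj}A(m)y)_j$, where
$$A(0)=\tfrac L2aa^\top+\nu I,\qquad A(m)=\overline{A(-m)}=\tfrac L2qq^*+\nu I\quad(0<m<H/2),$$
and $A(H/2)=\nu I$ if $H$ is even. This matrix is real and symmetric. For small $\nu>0$, it satisfies (1) with $\mu=(1-\varepsilon)\nu$.

Let $B_k=I-\eta P_kA$, with Fourier blocks $B_k(m)$. For $\lambda>1$ define the real $2\times2$ matrix
$$G(\lambda)=\sum_{j\ge0}\lambda^{-j}\iota_j^\top(\operatorname{avg}_kB_k^j)\iota_0=\frac1H\sum_m\operatorname{avg}_k\big(I-\lambda^{-1}\omega^mB_k(m)\big)^{-1}.\tag{3}$$
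The series converges because $B_k$ is nonexpansive in $|\cdot|_k$.

*Proof of Theorem 4.1(b).* By Lemma A.1 below and continuity in $\nu$, there are $\lambda_0>1$ and a small $\nu>0$ with $\det G(\lambda_0)<0$. Since $G(\lambda)\to I$ as $\lambda\to\infty$, there are $\lambda>1$ and $Y\ne0$ with $Y^\top G(\lambda)=0$.

The matrix
$$\Delta=(I-B_1(0)/\lambda)^{-1}-(I-B_2(0)/\lambda)^{-1}$$
is invertible, because $B_1(0)-B_2(0)=-2\eta\varepsilon EA(0)$ is. Choose $y\in\mathbb R^2$ with $Y^\top\Delta y\ne0$, and initialize every pair at $y$.

Let $\delta=\theta_1-\theta_2$, and let $J_t=\iota_t^\top\delta$ just before the averaging at step $t$. That averaging adds $\mp\frac12\iota_tJ_t$ to the two workers and leaves $\iota_t^\top\delta=0$. Therefore
$$(B_1(0)^t-B_2(0)^t)y=\sum_{s=1}^t\iota_{t-s}^\top(\operatorname{avg}_kB_k^{t-s})\iota_0J_s.\tag{4}$$

Suppose $\|\bar\theta^{(t)}\|=O(\rho^t)$ for some $1\le\rho<\lambda$. A gradient step maps $\delta$ to $(I-\eta A)\delta-2\eta\varepsilon EA\bar\theta$. Both $I-\eta A$ and averaging are nonexpansive, so $\|J_t\|=O(t\rho^t)$. We may then multiply (4) by $\lambda^{-t}$ and sum, obtaining $\Delta y=G(\lambda)\sum_t\lambda^{-t}J_t$. Applying $Y^\top$ gives a contradiction. □

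**Lemma A.1 (Sign of the determinant).** *If $\nu=0$ and $\eta LH\ge13e^{28/\varepsilon^2}$, then $\det G(\lambda)\to-\infty$ as $\lambda\downarrow1$.*

*Proof.* Put $\alpha=\eta L/2$ and $r=1-\alpha$. For an idempotent matrix $Q$,
$$\big(I-\zeta(I-\alpha Q)\big)^{-1}=\frac{I-Q}{1-\zeta}+\frac Q{1-(1-\alpha)\zeta}.\tag{5}$$

*Nonzero frequencies.* For $0<m<H/2$, the matrix $Q_k=P_kqq^*$ is idempotent because $q^*Eq=0$. Also $\operatorname{avg}_kQ_k=(I+\mathrm iR)/2$. Write $\zeta=\omega^m=e^{\mathrm i\phi}$ and
$$d_m=\frac1{1-r\zeta}-\frac1{1-\zeta}.$$
At $\lambda=1$, frequencies $m$ and $-m$ together contribute $\frac1H[(1+\operatorname{Re}d_m)I-(\operatorname{Im}d_m)R]$ to (3). Frequency $H/2$, if present, contributes $I/(2H)$. The total is $gI+\Lambda R$, where
$$g=\frac{H-1}{2H}+\frac1H\sum_{0<m<H/2}\operatorname{Re}d_m,\qquad\Lambda=-\frac1H\sum_{0<m<H/2}\operatorname{Im}d_m.$$
Direct calculation gives
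$$\operatorname{Re}d_m=\frac{1-r^2}{2|1-r\zeta|^2},\qquad-\operatorname{Im}d_m=\frac{\cot(\phi/2)}2\cdot\frac{\alpha^2}{\alpha^2+r|1-\zeta|^2}.$$
The first expression is half the Poisson kernel. It decreases on $[0,\pi]$ and has integral $\pi/2$ there, so $g\le3/4$. The second is nonnegative, and is at least $0.45/\phi$ when $\phi\le\alpha$. Hence
$$\Lambda\ge\frac{0.45}{2\pi}\sum_{1\le m\le\alpha H/2\pi}\frac1m\ge\frac1{14}\log\frac{\alpha H}{2\pi}\ge\frac2{\varepsilon^2}.$$

*Zero frequency.* Put $e_k=a^\top P_ka=1\pm\varepsilon/\sqrt2$. Apply (5) with $Q_k=P_kaa^\top/e_k$ and with $\alpha e_k$ in place of $\alpha$. Since $P_ka=e_ka\mp(\varepsilon/\sqrt2)v$,
$$I-\operatorname{avg}_kQ_k=vw^\top,\qquad w=v-\tau a,\qquad\tau=\frac{\varepsilon^2}{2-\varepsilon^2}.$$
Let $b=\operatorname{avg}_kP_ka/e_k^2$, so that $a^\top b=1/(1-\varepsilon^2/2)\le2$. We have shown that
$$G(\lambda)=\frac{\lambda}{H(\lambda-1)}vw^\top+W(\lambda),\qquad W(\lambda)\to W=gI+\Lambda R+\frac{ba^\top}{\alpha H}.$$

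For $2\times2$ matrices, $\det(W+xvw^\top)=\det W+x\,w^\top\operatorname{adj}(W)v$ and $\operatorname{adj}W=RW^\top R^\top$. Using $Rv=-a$ and $\tau\Lambda>1$,
$$w^\top\operatorname{adj}(W)v=g-\tau\Lambda+\frac{a^\top b}{\alpha H}<\frac34-1+\frac14=0.$$
Its coefficient $\lambda/(H(\lambda-1))$ tends to $+\infty$. □

### A.2. Stability at Small Mismatch

*Proof of Theorem 4.1(a).* Take $c=\min\{1/(22e),c_0/3\}$, with $c_0$ from Lemma A.2. If $c/\varepsilon^2\le1$, then $\eta LH\le1/22$ and Theorem 4.3 applies. Otherwise $\log(2+\eta LH)\le3c/\varepsilon^2$, and Lemma A.2 applies. □

**Lemma A.2 (No growing mode).** *There is an absolute $c_0>0$ with the following property. Take a quadratic instance with mismatch at most $\varepsilon$ and a cyclic schedule. If $0<\eta L\le1$ and $\varepsilon^2\log(2+\eta LH)\le c_0$, then the one-round map has spectral radius below $1$.*

*Proof.* Translate and rescale the coordinates so that $\theta^\star=0$ and $\bar P=I$. This commutes with averaging. Put $\alpha=\eta L$ and $\ell=\log(2+\alpha H)$. Taking $c_0$ small makes $\varepsilon$ as small as we need.

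Stack the workers into one vector. Let $A$ act as $\eta\nabla^2f$ on each worker, let $P=I+E$ be the stacked preconditioner, and let $Q$ subtract the mean over workers. Then
$$\|E\|\le\varepsilon,\qquad(I-Q)E(I-Q)=0,\qquad AQ=QA.$$
By (1), $A^{1/2}PA^{1/2}\preceq\alpha I$. Averaging over workers gives $0\prec A\preceq\alpha I$.

On the range of $Q$, put $S=QPQ$ and use the inner product $\langle x,x'\rangle=x^*S^{-1}x'$. Its norm $|\cdot|$ is within a constant factor of the Euclidean norm. Vectors supported on disjoint sets of parameters remain orthogonal. The operator $\Gamma=SA$ is self-adjoint for this inner product, with spectrum in $(0,\alpha]$.

*Fourier expansion.* Suppose there is a nonzero complex trajectory with $x(t+H)=\lambda^Hx(t)$, where $|\lambda|\ge1$ and $|\arg\lambda|\le\pi/H$. Write
$$x(t)=(I-PA)x(t-1)+J(t).$$
The averaging correction $J(t)$ lies in the range of $Q$ and is supported on $M_t$. With $\omega=e^{2\pi\mathrm i/H}$ and $z_m=\lambda\omega^m$ for $-H/2<m\le H/2$, expand
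$$Qx(t)=\sum_mz_m^t\delta_m,\qquad(I-Q)x(t)=\sum_mz_m^ty_m,\qquad J(t)=\sum_mz_m^tJ_m.$$

Let $U$ be the unitary operator that multiplies block $M_t$ by $\omega^t$. The support of $J(t)$, and the vanishing of $Qx(t)$ on $M_t$, give
$$J_m=U^{-m}J_0,\qquad\sum_mU^m\delta_m=0,\qquad\text{hence}\quad\sum_m\langle J_m,\delta_m\rangle=0.\tag{6}$$
All $J_m$ have the same norm. It is nonzero because local steps alone contract, so we normalize it to $1$.

*Resolvent bounds.* Let $R_m=(I-z_m^{-1}(I-\Gamma))^{-1}$. For $m\ne0$ we have $|\arg z_m|\ge\pi|m|/H$. Therefore $|1-b/z_m|\ge|m|/H$ for all $b\in[0,1]$. For every $m$ and $a\in(0,1]$ we also have $|z_m-1+a|\ge a$. It follows that
$$\|R_m\|\le\frac H{|m|}\quad(m\ne0),\qquad\|z_m^{-1}\Gamma R_m\|\le u_m:=\min\Big\{1,\frac{\alpha H}{|m|}\Big\},$$
with $u_0=1$. Since $\operatorname{Re}\frac1{1-\zeta}\ge\frac12$ for $|\zeta|<1$, we also have $\operatorname{Re}\langle x,R_mx\rangle\ge|x|^2/2$.

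Projecting the recursion by $I-Q$ and by $Q$ gives
$$((z_m-1)I+A)y_m=-(I-Q)EA\delta_m,\qquad\delta_m=R_m(J_m+d_m),$$
where $d_m=-z_m^{-1}EAy_m$. The first equation implies $\|Ay_m\|\le\varepsilon\|A\delta_m\|$. Thus
$$|d_m|\lesssim\varepsilon^2|z_m^{-1}\Gamma\delta_m|\le\varepsilon^2u_m(1+|d_m|).$$
For small $c_0$, this yields $|d_m|\le1/2$ and $|d_m|\lesssim\varepsilon^2u_m$. In particular, $|\delta_m|\lesssim H/|m|$ for $m\ne0$.

*The lowest frequency.* For $m\ne0$ put $r_m=(1-z_m^{-1})^{-1}$. Then
$$|\delta_m-r_mJ_m|=|r_m|\,|d_m-z_m^{-1}\Gamma\delta_m|\lesssim Hu_m/|m|.$$
Since $\sum_{m\ne0}u_m/|m|\lesssim\ell$, (6) gives $|\delta_0|\lesssim H\ell+|\sum_{m\ne0}r_m|$.

To bound the last sum, put $h=|1-1/\lambda|$. For $0<m<H/2$,
$$|r_m+r_{-m}|=\frac{|2-2\lambda^{-1}\cos(2\pi m/H)|}{|1-z_m^{-1}|\,|1-z_{-m}^{-1}|}\lesssim\frac{h+(m/H)^2}{\max\{h,m/H\}^2}.$$
Here we used that $z_0^{-1}$ is the closest of the $z_m^{-1}$ to $1$. Splitting the sum at $m=hH$ bounds it by $O(H)$, and an unpaired term $r_{H/2}$ has modulus at most $2$. Hence $|\delta_0|\lesssim H\ell$.

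*Conclusion.* By (6) and the positivity of $R_m$,
$$\frac H8\le\sum_m\operatorname{Re}\langle J_m+d_m,\delta_m\rangle\le\sum_m|d_m||\delta_m|\lesssim\varepsilon^2\ell H.$$
This is impossible when $c_0$ is small. □

### A.3. Amplification under Arbitrary Sweeps

Put $T=nH$, $R=4n$ and $w=\lfloor H/12\rfloor$. Condition (2) implies $w\ge H/13$ and $N^2\mu\le L/4$.

The instance has *levels* $r=0,\dots,R+1$, each consisting of two coordinates $x_r,x_r'$. Set
$$a_r=\frac{x_r-x_r'}{\sqrt2},\qquad b_r=\frac{x_r+x_r'}{\sqrt2},\qquad f(\theta)=\frac\sigma2\sum_{r=0}^R(b_{r+1}-Na_r)^2+\frac\nu2\|\theta\|^2,$$
where $\sigma=L/(2N^2)$ and $\nu=N^2\mu$. Worker 1 has preconditioner $N^{-2}$ on even levels and $1$ on odd levels. Worker 2 has the reverse. Unused coordinates have preconditioner $1$. Initially $a_0=1$ and everything else is zero.

The eigenvalues of $P_k\nabla^2f$ lie between $\nu/N^2=\mu$ and $\sigma(N^2+N^{-2})+\nu\le L$, so (1) holds. Gradient steps act separately on each *cell* $r$, meaning the pair $(a_r,b_{r+1})$. Only averaging moves a signal between cells.

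Call a coordinate *idle* on an interval if it is not averaged at any step in that interval. Times $0=t_0<t_1<\dots<t_{R+1}=T$ form a *relay* if the following hold.

- **(R1)** All gaps satisfy $t_{r+1}-t_r\ge w$ and $t_{r+1}-t_{r-1}\le H$.
- **(R2)** Level $0$ is idle on $(0,t_1)$, and level $R+1$ is idle on $(t_R,T)$. For $1\le r\le R$, within $(t_{r-1},t_{r+1})$, the coordinate $x_r'$ is idle, while $x_r$ is averaged first at $t_r$ and at most once more.
- **(R3)** If that second averaging occurs, then $r\ge2$ and level $r-1$ is idle on $(t_{r-1},t_{r+1})$.

*Proof of Theorem 4.2.* Part (a) follows from Lemmas A.3 and A.4 below.

For (b), fix any placement of the levels. In each round, assign four successive levels the windows of offsets $(w,2w]$, $(4w,5w]$, $(7w,8w]$ and $(10w,11w]$. For level $r$, consider the interval from the start of the previous window to the end of the next, using $0$ and $T$ at the ends. It has at most $H$ steps. Require that on this interval $x_r'$ is idle and $x_r$ is averaged exactly once, inside its own window. This has probability at least
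$$\frac wH(1-1/H)^{2H}\ge\frac1{104}.$$
Each end level is idle throughout its round with probability at least $1/8$. These events are independent and together give a relay. By Lemma A.3,
$$\mathbb E\|\bar\theta^{(T)}\|^2\ge\frac1{64}\Big(\frac{144}{104}\Big)^{4n}\ge\frac{3^n}{64}.\qquad\square$$

**Lemma A.3 (Relay gain).** *If $N\ge16$, (2) holds and a relay exists, then $\|\bar\theta^{(T)}\|\ge(3N/32)^R$.*

*Proof.* *One cell.* Insert $(a,b)=(1,0)$ after step $s$, and run gradient steps through $t\le s+H$. If $\nu$ were zero, a worker with preconditioner entries $(P_a,P_b)$ would reach
$$b=N\sigma P_b\sum_{j=s+1}^t\eta_j\prod_{s<i<j}\big(1-\eta_i\sigma(N^2P_a+P_b)\big).$$
Call this $\varphi^0(s,t)$ for the worker with entries $(N^{-2},1)$, and $\psi^0(s,t)$ for the other. Both are nondecreasing in $t$, and
$$\varphi^0=\frac N2\Big(1-\prod_{j=s+1}^t(1-2\sigma\eta_j)\Big),\qquad0\le\psi^0\le\frac{\varphi^0}{N^2}.$$
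If $t-s\ge w$, then (2) gives $\varphi^0\ge\frac N2(1-e^{-2})\ge0.43N$.

For $\nu=0$, the step matrices of a cell are entrywise nonnegative, with diagonal entries at least $1/2$. Restoring $\nu$ multiplies each entry by a factor in $[1-2\eta_j\nu,1]$. By (2), the true responses $\varphi,\psi$ are therefore between $0.95$ and $1$ times $\varphi^0,\psi^0$. In particular,
$$0.94\,\varphi^0\le\varphi\pm\psi\le1.01\,\varphi^0.\tag{7}$$
The diagonal entries of any product of step matrices lie in $[0,1]$, since the product is nonnegative and nonexpansive in a diagonal norm.

*One level.* By (R2) and induction, for $r\ge1$ all cells with index at least $r$ vanish until the averaging at $t_r$. Let $\delta$ denote worker 1 minus worker 2. Averaging $x_r$ while leaving $x_r'$ alone changes both $a_r$ and $b_r$ by $\mp h/4$ on the two workers, where $h=\delta a_r+\delta b_r$.

At $t_r$ this quantity is $h_1=\delta b_r$, evaluated before averaging. Put $d_r=|h_1|$. By symmetry of signs, assume $h_1\ge0$.

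Suppose a second averaging occurs at $t'$, with value $h_2$. By (R3), the only input to cell $r-1$ from level $r-1$ came at $t_{r-1}$. Its contribution to $\delta b_r$ at time $t$ is a fixed multiple of $(\varphi+\psi)(t_{r-1},t)$. Since $\varphi^0+\psi^0$ is nondecreasing, this contribution at $t'$ is at least $0.95h_1$. The averaging at $t_r$ contributes to $h_2$ the amount $-h_1/4$ times a sum of four diagonal entries, which is at least $-h_1$. Thus $h_2\ge-0.05h_1$. If there is no second averaging, put $h_2=0$.

Just before the averaging at $t_{r+1}$, the difference and the sum of the workers' values of $b_{r+1}$ are, up to sign,
$$\tfrac14\big[h_1(\varphi\pm\psi)(t_r,t_{r+1})+h_2(\varphi\pm\psi)(t',t_{r+1})\big].$$
By (7), both are at least
$$\frac{Nh_1}4\big(0.94\cdot0.43-0.05\cdot0.505\big)\ge\frac{3N}{32}d_r.$$
Finally, $d_1=(\varphi-\psi)(0,t_1)\ge2$. Apply the bound on the difference at levels $1,\dots,R-1$, and the bound on the sum at level $R$. The mean of $b_{R+1}$ then has magnitude at least $(3N/32)^R$, and averaging at step $T$ preserves it. □

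**Lemma A.4 (Every sweep contains a relay).** *For any sweep schedule with $D\ge12nH$, the levels can be placed so that a relay exists.*

*Proof.* In each round choose four successive coordinates $x_r$ as follows. Let $t_r$ be the step of that round at which $x_r$ is averaged.

| Type | Offset within the round | Further requirement |
|---|---|---|
| 1 | in $(w,3w]$ | idle in the last $w$ steps of the previous round |
| 2 | $5w$ | none |
| 3 | in $(H-6w,H-2w]$ | idle in the first $3w$ steps of the next round |
| 4 | $H-w$ | none |

Requirements outside the run are omitted. Each step averages exactly $D/H$ coordinates, so each row leaves at least $D/H$ candidates. The offsets give (R1).

Choose $x_r'$ idle on $(t_{r-1},t_{r+1})$, or on $(t_{r-1},t_{r+2})$ if $r$ has type 3. Choose the end levels as (R2) requires. Each of these intervals has fewer than $H$ steps, so it leaves at least $D/H$ coordinates idle. Since $D/H\ge12n\ge2(R+2)$, all choices can be made distinct.

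Condition (R2) now holds, and only type 4 can be averaged a second time in its interval. Its predecessor has type 3, whose extra requirements give (R3). □

### A.4. Small Steps and Round Complexity

*Proof of Theorem 4.3.* Put
$$u_{k,t}=P_k\nabla f(\theta_k^{(t)}),\quad A_t=\mathbb E\operatorname{avg}_k|u_{k,t}|_k^2,\quad B_t=\mathbb E\operatorname{avg}_k|u_{k,t}-P_k\nabla f(\bar\theta^{(t)})|_k^2.$$
Averaging preserves the mean, so convexity gives $f(\bar\theta^{(t+1)})\le\operatorname{avg}_kf(\bar\theta^{(t)}-\eta u_{k,t})$. Apply smoothness in $|\cdot|_k$ to each term and expand the inner product by polarization. Using $\eta L\le1/2$ and $|P_k\nabla f(\bar\theta^{(t)})|_k^2\ge2\mu F_t$, we obtain
$$\mathbb EF_{t+1}\le q\,\mathbb EF_t+\frac\eta2\Big(B_t-\frac{A_t}2\Big),\qquad q=1-\eta\mu.\tag{8}$$
Since $q^{-1}\le e^{1/(4H)}$, Lemma A.5 gives
$$\sum_{t<T}q^{-t}B_t\le32e^2(\eta LH)^2\sum_{t<T}q^{-t}A_t\le\frac12\sum_{t<T}q^{-t}A_t.$$
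Unrolling (8) completes the proof. □

**Lemma A.5 (Drift bound).** $B_t\le8e^2H\eta^2L^2\sum_{s<t}e^{-(t-s)/(2H)}A_s$.

*Proof.* Let $\Pi_{s,t}$ project onto the coordinates idle during steps $s+1,\dots,t$. Then
$$\theta_k^{(t)}-\bar\theta^{(t)}=-\eta\sum_{s<t}\Pi_{s,t}\big(u_{k,s}-\operatorname{avg}_lu_{l,s}\big).$$
The average Hessian $C$ on the segment between these two points satisfies (1) for every worker. Write $\|x\|_C^2=x^\top Cx$. Then $|P_kCx|_k\le\sqrt L\|x\|_C$, and $\|x\|_C\le\sqrt L|x|_l$ for every $l$.

Apply the triangle inequality in $\|\cdot\|_C$, and bound each summand in its own worker's norm. With $Y_k=\sum_{s<t}|\Pi_{s,t}u_{k,s}|_k$, this gives
$$|u_{k,t}-P_k\nabla f(\bar\theta^{(t)})|_k\le\eta L\,(Y_k+\operatorname{avg}_lY_l).$$
Hence $B_t\le4\eta^2L^2\,\mathbb E\operatorname{avg}_kY_k^2$.

For a sweep, $\Pi_{s,t}=0$ once $t-s\ge2H$. For Bernoulli sampling, $\Pi_{s,t}$ is independent of $u_{k,s}$ and has mean $(1-1/H)^{t-s}I$. In both cases,
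$$\mathbb E|\Pi_{s,t}u_{k,s}|_k^2\le e^{2-(t-s)/H}\,\mathbb E|u_{k,s}|_k^2.$$
Now apply Cauchy–Schwarz to $Y_k$ with weights $e^{-(t-s)/(2H)}$, whose sum is at most $2H$. □

*Proof of Corollary 4.4.* Proposition 3.1 and Theorem 4.3 give the upper bounds. For the lower bound, take $N$ from the relevant part of Theorem 4.2.

If $\eta\ge26N^2/(LH)$, then (2) holds. The instance of Section A.3 has $F_0\le L/2$ and $F_{nH}\ge\frac12N^2\mu\|\bar\theta^{(nH)}\|^2$. So for every $n\ge1$, some instance has $\mathbb EF_{nH}>F_0/\kappa\ge\varrho F_0$.

If $\eta<26N^2/(LH)$, take $f=\frac\mu2\|\theta\|^2$ and $P_k=I$. Then $F_{nH}/F_0=(1-\eta\mu)^{2nH}\ge e^{-104N^2n/\kappa}$, which forces $n\gtrsim\kappa\log(1/\varrho)$. □

### A.5. Transfer to Adam

*Proof of Theorem 4.5.* Use the instance of Theorem 4.2(a) with
$$N=16,\qquad L=1,\qquad\mu=\frac1{1040N^4},\qquad\eta=\frac{26N^2}H.$$
Then (2) holds for large $H$, and $\eta\mu H=1/10240$. Put
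$$S=H^{1/4},\qquad\chi=1-\frac{(1-\beta_1)(1-\beta_2)}{1-\beta_1\beta_2}>0.$$
On each of the $8n+4$ coordinates in the levels, add independent noise $\pm S/(P_k)_{ii}$, with equally likely signs, to worker $k$'s gradient at every step. The other coordinates receive no noise and stay at zero. Give Adam the learning rate $S\eta/\chi$.

With fixed preconditioners, SPARTA has $\|\bar\theta^{(nH)}\|\ge(3/2)^{4n}$ and FedAvg has $F_{nH}\le e^{-n/10240}F_0$. Both bounds beat the claimed ones by a margin independent of $H$. Lemma A.6 transfers them to Adam. □

**Lemma A.6 (Adam tracks the fixed preconditioner).** *In this setting, fix any deterministic masks. The largest distance over $t\le nH$ between the Adam trajectory and the trajectory with steps $\eta P_k$ tends to zero in probability as $H\to\infty$, uniformly over the masks.*

*Proof.* Constants here may depend on $n,\beta_1,\beta_2,\epsilon_0$. The fixed-preconditioner trajectory is bounded uniformly in $H$, since each step has norm $1+O(1/H)$. Clip each exact partial derivative at a constant level that is inactive within distance $1$ of this trajectory. It suffices to treat the clipped process, because closeness then implies that clipping never occurs.

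Fix a worker and a coordinate, with preconditioner entry $P$, and put $\varsigma=S/P$. Adam receives $g_j+\varsigma\xi_j$ at step $j$. Here $\xi_j$ is a fresh sign, and $g_j=O(1)$ depends only on earlier signs. The bias-corrected moments $\hat m_s,\hat v_s$ give step $j\le s$ the weights
$$a_{sj}=\frac{(1-\beta_1)\beta_1^{s-j}}{1-\beta_1^s},\qquad b_{sj}=\frac{(1-\beta_2)\beta_2^{s-j}}{1-\beta_2^s}.$$
Since $\xi_j^2=1$, expansion in $1/\varsigma$ gives
$$\frac{\hat m_s}{\sqrt{\hat v_s}+\epsilon_0}=\Big(1-\frac{\epsilon_0}\varsigma\Big)\sum_ja_{sj}\xi_j+\frac1\varsigma\sum_ja_{sj}(1-b_{sj})g_j-\frac1\varsigma\sum_{j\ne l}a_{sj}b_{sl}\xi_j\xi_lg_l+O(S^{-2}).$$

Sum over $s\le t$, and let $\beta=\max\{\beta_1,\beta_2\}$. The three sums behave as follows.

- The first is a sum of independent signs with bounded coefficients.
- The second equals $\chi\sum_{j\le t}g_j+O(1)$, because $\sum_{s=j}^ta_{sj}(1-b_{sj})=\chi+O(\beta^j+\beta^{t-j})$.
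- In the third, $\xi_j\xi_lg_l$ has coefficient $O(\beta^{|j-l|})$. Grouping by $\max\{j,l\}$ gives a sum of bounded martingale differences.

By Azuma's inequality and a union bound, the first and third sums are $O(\sqrt{H\log H})$ for all $t\le nH$, workers and coordinates, with probability tending to one.

Let $Z$ be the largest absolute partial sum of the difference between Adam's step and $\eta Pg_s$. Multiplying the estimates above by the learning rate gives, on the same event,
$$Z=O\big(S\sqrt{(\log H)/H}+1/S\big)=o(1).$$
After the masks act, the accumulated discrepancy in a coordinate is a mean of partial sums up to its last averaging, plus a difference of two partial sums. It is therefore at most $3Z$. The sup-norm distance $e_t$ between the two trajectories thus satisfies
$$e_t\le3Z+O(1/H)\sum_{s<t}e_s.$$
Gronwall's inequality gives $\max_{t\le nH}e_t=O(Z)=o(1)$. □
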